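# Five Postulates and First-Order Rewritability Characterise Rational Closure in Defeasible DL-Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Rational Closure (RC), conjunctive queries over defeasible *DL-Lite* can be answered by first-order rewriting. RC says little about exceptional objects, so one would like a stronger closure with the same property. We consider all closures that place a strict partial order on the types of an ontology and satisfy five postulates. The postulates do not mention ranks, and they hold for RC, lexicographic closure and System W. We prove that RC is the only such closure with first-order rewritable query answering. For every other one, a fixed role-free *DL-Lite*$_{horn}$ ontology and a fixed conjunctive query have coNP-complete data complexity. Under a sixth postulate, modularity, the ontology can be chosen in *DL-Lite*$_{core}$, and hence in OWL 2 QL. None of the five postulates can be omitted.

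## 1 Introduction

*Rational Closure* (RC) [17, 20] is the basic entailment relation for Description Logics (DLs) with defeasible inclusions [3]. Casini and Straccia [7] recently brought it to ontology-based data access. They showed that, under RC, answering *Conjunctive Queries* (CQs) in *DL-Lite*$^{\mathcal H}_{core}$ and *DL-Lite*$^{\mathcal H}_{horn}$ stays in $\mathsf{AC}^0$ in data complexity.

RC is also inferentially weak: an object that contradicts one default loses all defaults of the same or lower rank. Stronger closures have therefore been proposed, notably lexicographic closure [1, 16] and System W [14], and carried over to DLs [5]. Can one of them, or some closure not yet invented, replace RC in a query rewriting system?

In this paper we answer negatively for all order-based closures that satisfy five postulates. We do not assume that the closure extends RC, satisfies Rational Monotonicity, or ranks the defaults at all. These properties follow from the requirement that queries be rewritable.

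Our results are the following.

1. For each ontology and each strict partial order on its types, either every CQ is first-order (FO) rewritable or some CQ is coNP-complete (Theorem 1). Lexicographic closure and System W are hard already for an ontology with three axioms.
2. Among the closures that satisfy postulates (P1)–(P5), RC is the only one with FO-rewritable CQ answering. Unless $\mathsf P=\mathsf{NP}$, it is also the only one with polynomial data complexity (Theorem 2).
3. None of the five postulates can be omitted (Proposition 4).
4. For closures that are also modular, it suffices to require tractability on role-free *DL-Lite*$_{core}$ ontologies (Theorem 3).

Section 2 fixes notation, and Section 3 introduces closures and the postulates. Section 4 treats query answering, and Section 5 presents the characterisation. Sections 6 and 7 discuss related and future work. All proofs are in the appendixes.

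## 2 Background

> **Overview:** We recall the languages and the classical results that we use. We then describe ranks in terms of the types of an ontology.

### 2.1 *DL-Lite* languages

A *role* $R$ is a role name $P$ or its inverse $P^-$. A *basic concept* $B$ is a concept name $A$ or has the form $\exists R$. A *DL-Lite*$^{\mathcal H}_{horn}$ TBox $\mathcal T$ is a finite set of axioms $X\sqsubseteq B$, $X\sqsubseteq\neg B$ and $R_1\sqsubseteq R_2$. Here $X$ is a finite non-empty set of basic concepts, read as a conjunction. A *Defeasible Inclusion* (DI) $X\rightsquigarrow A$ says that typical instances of $X$ belong to $A$.

An *ontology* is a pair $\mathcal O=\langle\mathcal T,\mathcal D\rangle$, where $\mathcal D$ is a finite set of DIs. It is a *core* ontology if every $X$ is a singleton, and *role-free* if it mentions no role.

An ABox $\mathcal A$ is a finite set of assertions $a{:}A$ and $(a,b){:}P$, and $\mathtt{DB}(\mathcal A)$ is $\mathcal A$ viewed as a database. ABoxes and CQs may use names outside $\mathcal O$. Complexity always means data complexity. We use two classical facts [4].

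- **(F1)** Every satisfiable $\langle\mathcal T,\mathcal A\rangle$ has a *universal* model, which maps homomorphically into all its models.
- **(F2)** For every $\mathcal T$ and CQ $q$, some FO query returns the certain answers to $q$ when evaluated over $\mathtt{DB}(\mathcal A)$, for every $\mathcal A$ consistent with $\mathcal T$.

### 2.2 Types and ranks

Consider a triple $\langle\Sigma,\Omega,\mathcal D\rangle$ with the following components:

- $\Sigma$ is a finite set of *atoms*;
- $\Omega\subseteq2^\Sigma$ is a set of *types* that contains $\emptyset$ and is closed under intersection;
- $\mathcal D$ is a set of DIs $d=(X_d\rightsquigarrow A_d)$ over $\Sigma$.

Write $[X]=\{w\in\Omega\mid X\subseteq w\}$. A type $w\in[X_d]$ *verifies* $d$ if $A_d\in w$, and *violates* $d$ otherwise. Let $Y(w)$ and $V(w)$ be the sets of DIs that $w$ verifies and violates. The pair $(Y(w),V(w))$ is the *profile* of $w$. Note that

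$$V(v\cap w)\subseteq V(v)\cup V(w).\tag{1}$$

The usual decreasing sequence of exceptional DIs is

$$\mathcal E_0=\mathcal D,\qquad \mathcal E_{i+1}=\{d\in\mathcal D\mid\text{every }w\in[X_d]\text{ violates a member of }\mathcal E_i\}.$$

**Definition 1 (Base).** The triple is a *base* if some $\mathcal E_i$ is empty. Then $\mathsf{rank}(d)$ is the largest $i$ with $d\in\mathcal E_i$.

For $h:\mathcal D\to\mathbb N$ and $U\subseteq\mathcal D$, put $\hat h(U)=\max\{h(e)+1\mid e\in U\}$, with $\hat h(\emptyset)=0$. We use a standard description of ranks (cf. [20]).

**Proposition 1.** In a base, $h=\mathsf{rank}$ iff, for all $d\in\mathcal D$,

$$h(d)=\min\{\hat h(V(w))\mid w\in[X_d]\}.\tag{2}$$

For an ontology $\mathcal O$, let $\Sigma$ consist of the basic concepts over its names. The type of an object is the set of members of $\Sigma$ that it satisfies. Let $\Omega$ consist of the types realised in models of $\mathcal T$. It contains $\emptyset$, and direct products of models show that it is closed under intersection.

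As in [7], we assume throughout that DIs of infinite rank have been replaced by strict axioms. Thus every ontology has a base. Conversely, every base comes from a role-free ontology, because $\Omega$ can be defined by Horn clauses with non-empty bodies.

## 3 Closures for Defeasible *DL-Lite*

> **Overview:** A closure says which types are more typical than others. We give six postulates shared by RC, lexicographic closure and System W.

### 3.1 Closures

**Definition 2 (Closure).** A *closure* assigns to every base a strict partial order $<$ on its types. We read $v<w$ as "$v$ is more typical than $w$", and write $\min S$ for the set of $<$-minimal members of $S$.

Each such order defines a preferential consequence relation [15]. The three standard closures compare $U=V(v)$ with $U'=V(w)$. They put $v<w$ under the following conditions.

- **RC:** $\hat h(U)<\hat h(U')$, where $h=\mathsf{rank}$.
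- **Lexicographic closure:** at the highest rank where $U$ and $U'$ have different numbers of members, $U$ has fewer.
- **System W:** at the highest rank where $U$ and $U'$ differ, the members of $U$ form a proper subset of those of $U'$.

**Example 1.** Consider the ontology

$$\mathit{Quaker}\rightsquigarrow\mathit{Dove},\qquad \mathit{Republican}\rightsquigarrow\mathit{Hawk},\qquad \mathit{Dove}\sqsubseteq\neg\mathit{Hawk}.$$

Both DIs have rank $0$. For $X=\{\mathit{Quaker},\mathit{Republican}\}$, the set $[X]$ consists of $X$, $X\cup\{\mathit{Dove}\}$ and $X\cup\{\mathit{Hawk}\}$. Under RC all three types are minimal. Under the other two closures only the last two are. ∎

### 3.2 Postulates

**(P1) Direct inference.** No member of $\min[X_d]$ violates $d$.

**(P2) Pareto.** If $V(v)\subseteq V(w)$, then $u<v$ implies $u<w$, and $w<u$ implies $v<u$.

**(P3) Invariance.** Suppose a bijection between the DIs of two bases carries the set of profiles of the first onto that of the second. If it carries the profiles of $v,w$ to those of $v',w'$, then $v<w$ iff $v'<w'$.

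**(P4) Preservation.** Let $\langle\Sigma,\Omega,\mathcal D\rangle$ and $\langle\Sigma,\Omega',\mathcal D\rangle$ be bases with $\Omega'\subseteq\Omega$. Suppose $\Omega'$ meets every set $\min[X_d]$ of the first base. Then the order on $\Omega'$ is the restriction of the order on $\Omega$.

The *product* of two bases over disjoint atoms has the atoms and DIs of both. Its types are all unions $w_1\cup w_2$ of one type from each.

**(P5) Unanimity.** If $v_1<w_1$ in the first base and $v_2<w_2$ in the second, then $v_1\cup v_2<w_1\cup w_2$ in the product.

Informally, (P1) makes the closure accept the given DIs, and (P2) says that further violations never make an object more typical. By (P3), only the logical relations among the DIs matter, and the vocabulary does not.

Postulate (P4) concerns new strict axioms. If every antecedent has a most typical instance that complies with them, they remove some types and leave the order of the others alone. We introduce this as an analogue, for whole ontologies, of the preservation principle of belief revision.

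Postulate (P5) is a weak consequence of syntax splitting [13]. Syntax splitting demands that a preference survive the addition of any fixed unrelated information. Applying this twice gives (P5).

The last postulate is needed only for Theorem 3. It is a version of conditional relevance [11].

**(P6) Modularity.** Let $\langle\Sigma,\Omega,\mathcal D\rangle$ and $\langle\Sigma',\Omega',\mathcal D'\rangle$ be bases with $\Sigma\subseteq\Sigma'$ and $\mathcal D\subseteq\mathcal D'$. Let $\Omega'_0$ consist of the types in $\Omega'$ that violate no DI outside $\mathcal D$. Suppose $w\mapsto w\cap\Sigma$ maps both $\Omega'$ and $\Omega'_0$ onto $\Omega$. Then, for $v,w\in\Omega'_0$, we have $v<w$ in the second base iff $v\cap\Sigma<w\cap\Sigma$ in the first.

**Proposition 2.** RC, lexicographic closure and System W satisfy (P1)–(P6).

## 4 Query Answering under a Closure

> **Overview:** We extend the query semantics of [7] to arbitrary orders on types and determine when all CQs are FO-rewritable. No postulate is assumed here.

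For an individual $a$ of $\mathcal A$, let $X_a$ be the set of members of $\Sigma$ that $a$ satisfies in $\mathtt{DB}(\mathcal A)$.

**Definition 3 (Preferred model).** A model of $\langle\mathcal T,\mathcal A\rangle$ is *preferred* if each individual $a$ of $\mathcal A$ has its type in $\min[X_a]$. The *answers* to a CQ are the tuples of individuals that satisfy it in every preferred model. The CQ is *FO-rewritable* if one FO query computes these answers over $\mathtt{DB}(\mathcal A)$ for all $\mathcal A$ consistent with $\mathcal T$.

Individuals can be minimised separately because their types can be chosen independently. This is the observation behind the unique extension property of [7].

**Proposition 3.** Choose $\tau(a)\in[X_a]$ for each individual $a$ of $\mathcal A$. Then $\langle\mathcal T,\mathcal A\rangle$ has a model in which each $a$ has type $\tau(a)$, and in which names outside $\mathcal O$ hold exactly as asserted in $\mathcal A$.

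**Definition 4 (Convexity).** An order on a base is *convex* if, whenever $[X]\neq\emptyset$, the set $\min[X]$ has a least member under inclusion.

RC is always convex, since by (1) its sets $\min[X]$ are closed under intersection. The least member of $\min[X_a]$ is the type that the defeasible chase of [7] derives for $a$. For RC, Definition 3 therefore gives the answers studied there.

**Theorem 1.** Fix a *DL-Lite*$^{\mathcal H}_{horn}$ ontology and a strict partial order on its types.

1. If the order is convex, every CQ is FO-rewritable.
2. Otherwise, answering some Boolean CQ is coNP-complete and not in $\mathsf{AC}^0$. In particular, that CQ is not FO-rewritable.

**Example 2 (Example 1 cont'd).** Under lexicographic closure and System W, $\min[X]$ has no least member. Both closures are therefore coNP-hard on this core ontology. ∎

**Remark 1.** Instance checking cannot detect this difference. By Proposition 3, $a$ is an answer to $A(x)$, for $A\in\Sigma$, iff $A$ belongs to all members of $\min[X_a]$. This is an FO condition for every order.

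## 5 Characterising Rational Closure

> **Overview:** Under the postulates, any deviation from RC, on any base, makes query answering intractable for some fixed ontology.

### 5.1 The Case of *DL-Lite*$_{horn}$

**Theorem 2.** Let a closure satisfy (P1)–(P5).

1. If it is RC, every CQ is FO-rewritable over every *DL-Lite*$^{\mathcal H}_{horn}$ ontology.
2. If it is not RC, there are a role-free *DL-Lite*$_{horn}$ ontology and a Boolean CQ for which query answering is coNP-complete and not in $\mathsf{AC}^0$.

Point 1 is essentially the result of [7], and point 2 is its converse. By Theorem 1, the task is to show that a closure that is convex on all bases must be RC. The proof has three steps.

1. Without changing its order, we reduce any base to a *diagram*. This is an acyclic graph that records, for each DI, which DIs one most typical instance of its antecedent violates.
2. Using powers of a base, we show that an intersection of types is never less typical than all of them.
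3. We construct one symmetric base from which all diagrams with given heights can be obtained. Step 2 determines its order, and Proposition 1 then identifies heights with ranks.

**Proposition 4.** For each of (P1)–(P5), some closure different from RC satisfies the other four postulates and makes every CQ FO-rewritable over every ontology.

### 5.2 The Case of *DL-Lite*$_{core}$

For modular closures, hardness requires only inclusions, disjointness axioms and DIs between single concept names.

**Theorem 3.** Let a closure satisfy (P1)–(P6) and differ from RC. Then there are a role-free *DL-Lite*$_{core}$ ontology and a Boolean CQ for which query answering is coNP-complete and not in $\mathsf{AC}^0$.

**Remark 2.** The hard ontologies create no anonymous objects. The lower bounds thus do not rely on the decision, shared with [7], to apply DIs only to named individuals.

## 6 Related Work

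The closest work is [7]. It supplies the setting, the upper bound for RC and the argument behind Proposition 3. Casini, Haldimann and Meyer [5] give semantics and algorithms for lexicographic closure and System W in DLs. Eiter and Lukasiewicz [9] classify the complexity of individual propositional closures, including their Horn cases. There the defaults are part of the input, whereas our hard ontologies are fixed. Lutz, Manière and Nolte [18] prove coNP-completeness of query answering in circumscribed *DL-Lite*.

Theorem 1 adapts a known idea. Schaerf [21] showed that disjunctive information makes query answering coNP-hard, and Lutz and Wolter [19] developed this into a general criterion for classical TBoxes. Convexity is closely related to the Horn compliance of Delgrande and Peppas [8].

RC has been characterised by minimality of the ranking [17, 20] and through maximum entropy [12]. We know of no earlier characterisation by computational complexity. Postulates that relate the outputs of a closure on different bases are studied in [11, 13, 22]. Postulate (P1) appears in [13], and (P3) is a form of representation independence (cf. [22]).

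Relevant closure [6] and the overriding semantics of Bonatti et al. [2] are not given by orders on types, so our theorems do not apply to them.

## 7 Conclusion and Future Work

**Contribution.** Among order-based closures satisfying (P1)–(P5), FO-rewritability of CQs singles out RC. For modular closures, rewritability over role-free core ontologies already does so. A rewriting system with different conclusions must therefore leave this framework, give up a postulate, or restrict its ontologies or queries. For any closure, Theorem 1 says exactly which ontologies allow all CQs to be rewritten.

**Future Work.** It remains to classify the convex closures that satisfy all postulates except (P4), or all except (P5). The proof of Proposition 4 shows that both classes contain proper refinements of RC.

## Appendixes

## A Proofs of Sections 2 and 3: Background and Closures

**Proof of Proposition 1.** Put $H_i=\{d\mid h(d)\ge i\}$, so that $H_0=\mathcal D$. Equation (2) says that, for every $i$, we have $d\in H_{i+1}$ iff each type in $[X_d]$ violates a member of $H_i$. This is the recursion defining the sets $\mathcal E_i$. ∎

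**Proof of Proposition 2.** All three orders contain the order of RC. By (2), some member of $[X_d]$ lies below every type that violates $d$, which gives (P1).

For RC, (P2) holds because $\hat h$ is monotone. For the other two closures, it follows from transitivity and the fact that $U\subsetneq U'$ implies $U<U'$.

Each order depends only on violation sets and ranks. For (P3), (P4) and (P6), it therefore suffices to show that ranks are preserved.

- For (P3), the sets $\mathcal E_i$ are determined by the set of profiles.
- For (P4), the retained minimal types attain the minimum in (2). The old ranks thus satisfy (2) in the smaller base.
- For (P6), we show $\mathcal E'_i\cap\mathcal D=\mathcal E_i$ by induction. Let $d\in\mathcal D$. A type of $\Omega'$ that contains $X_d$ and violates nothing in $\mathcal E'_i$ projects to one that violates nothing in $\mathcal E_i$. Conversely, a type of $\Omega$ that contains $X_d$ and violates nothing in $\mathcal E_i$ has a preimage in $\Omega'_0$, which violates nothing in $\mathcal E'_i$.

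A product extends each factor as in (P6), so it also preserves ranks. For RC, (P5) holds because a maximum increases strictly when both arguments do. For the other two closures, $U<U'$ is preserved when a set disjoint from $U\cup U'$ is added to both sides. Applying this twice gives (P5). ∎

## B Proofs of Section 4: Query Answering under a Closure

**Proof of Proposition 3.** For each $a$, take a model of $\mathcal T$ with an object of type $\tau(a)$, interpreting names outside $\mathcal O$ as empty. Form the disjoint union and let each $a$ denote its chosen object. Add all assertions of $\mathcal A$ and close under the role inclusions.

Concept assertions over $\Sigma$ already held, since $X_a\subseteq\tau(a)$. Suppose $(a,b)$ is added to a role $R$ of $\mathcal O$. It comes from an asserted edge in a role $S$ with $\mathcal T\models S\sqsubseteq R$. Then $\exists S\in\tau(a)$ and $\exists S^-\in\tau(b)$, so already $\exists R\in\tau(a)$ and $\exists R^-\in\tau(b)$. Hence no type changes, and all concept inclusions still hold. ∎

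**Proof of Theorem 1.**

*Upper bounds.* Take fresh concept names $N_t$ for $t\in\Omega$. Let $\mathcal T^+$ extend $\mathcal T$ with $N_t\sqsubseteq B$ for all $B\in t$. A *choice* $\tau$ assigns to each individual $a$ a member of $\min[X_a]$. Let $\mathcal A^\tau$ extend $\mathcal A$ with all assertions $a{:}N_{\tau(a)}$.

Every preferred model expands to a model of some $\langle\mathcal T^+,\mathcal A^\tau\rangle$. Conversely, for each choice $\tau$, the model of Proposition 3 expands to a model of $\langle\mathcal T^+,\mathcal A^\tau\rangle$. The universal model from (F1) maps into it. In the universal model each $a$ therefore has type exactly $\tau(a)$, so that model is preferred. Hence

$$\mathbf a\text{ is an answer to }q\quad\text{iff}\quad\langle\mathcal T^+,\mathcal A^\tau\rangle\models q(\mathbf a)\text{ for all choices }\tau.$$

Guessing $\tau$ and using (F2) gives membership in coNP.

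If the order is convex, it suffices to test the choice $\tau_0$ of least members. The condition $\tau_0(x)=t$ depends only on $X_x$, so it is FO-definable over $\mathtt{DB}(\mathcal A)$. Substituting its definition for $N_t(x)$ in the rewriting from (F2) proves point 1.

*Lower bound.* Suppose $\min[X]$ is non-empty and has no least member. Let $t_1,\dots,t_k$ be its inclusion-minimal members, so $k\ge2$. Take fresh roles $P_{ij}$ for $1\le i\le k$ and $1\le j\le3$. Let $q$ be the existential closure of

$$\bigwedge_{i,j}\Big(P_{ij}(z,y_{ij})\wedge\bigwedge_{B\in t_i}B(y_{ij})\Big),$$

where each $(\exists R)(y)$ stands for an $R$-atom with a new variable.

Given a 3-CNF formula $\varphi$, we encode "false" by $1$ and "true" by $2$. We form the following *forbidden lists* of pairs:

- for each variable $x$ and each $i\ge3$, the list containing only $(x,i)$;
- for each clause, the list of the pairs $(x,1)$ for its literals $x$ and $(x,2)$ for its literals $\neg x$.

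The formula is satisfiable iff some map from its variables to $\{1,\dots,k\}$ includes no forbidden list.

The ABox asserts $X$ of each variable $x$, and $t_i$ of a new individual $o_i$. A concept $\exists R$ is asserted through an $R$-edge to a new individual. For each forbidden list $g$, add an individual $z_g$ with exactly one $P_{ij}$-successor for each $i,j$. This successor is $x$ if the $j$-th pair of $g$ is $(x,i)$, and $o_i$ otherwise. Every set $[X_a]$ is non-empty, so the ABox is consistent by Proposition 3.

Suppose $\varphi$ is unsatisfiable. In a preferred model, the type of each variable $x$ contains some $t_{i(x)}$. The map $x\mapsto i(x)$ includes a forbidden list $g$, so $q$ holds with $z=z_g$.

Suppose instead that a map $x\mapsto i(x)$ includes no forbidden list. Apply Proposition 3 to a choice with $\tau(x)=t_{i(x)}$. In the resulting preferred model, a match of $q$ must send $z$ to some $z_g$. This requires $t_i\subseteq t_{i(x)}$, and hence $i=i(x)$, for every $(x,i)$ in $g$. So there is no match.

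This proves coNP-hardness. The reduction is computable in $\mathsf{AC}^0$, and parity reduces to 3-CNF unsatisfiability in $\mathsf{AC}^0$. By [10], the problem is not in $\mathsf{AC}^0$. ∎

## C Proofs of Section 5: Characterising Rational Closure

In C.1–C.3 we fix a closure satisfying (P1)–(P5).

### C.1 Reduction to diagrams

For a finite set $\mathcal D$, take atoms $\alpha_d,\beta_d$ and identify $d\in\mathcal D$ with the DI $\alpha_d\rightsquigarrow\beta_d$. For disjoint $Y,V\subseteq\mathcal D$, the type

$$\langle Y\mid V\rangle=\{\alpha_d\mid d\in Y\cup V\}\cup\{\beta_d\mid d\in Y\}$$

has profile $(Y,V)$. We call it *blank* if $Y=\emptyset$. The intersection of two such types has the same form, and it verifies exactly the DIs verified by both.

A *standard base* is a base over these atoms and DIs whose types have this form and include all blank types. We identify it with its set of types. Every subset of $\mathcal D$ is a violation set in it. By (P2), its order is thus an order on $2^{\mathcal D}$ satisfying

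$$U_0\subseteq U<U'\subseteq U_1\quad\Longrightarrow\quad U_0<U_1.\tag{3}$$

**Lemma C.1.** Standard bases $\Omega\subseteq\Omega^+$ have the same order in each of the following cases.

- **(a)** Whenever $w\in\Omega^+$ verifies $d$, some $v\in\Omega$ contains $\alpha_d$ and has $V(v)\subseteq V(w)$.
- **(b)** For each $d$, some $v\in\Omega$ contains $\alpha_d$ and, in the order of $\Omega^+$, lies above no type that verifies $d$.

*Proof.* By (P4), it suffices to show that $\Omega$ meets each set $\min[\alpha_d]$ of $\Omega^+$. By (P1), all members of this set verify $d$. In case (a), apply the hypothesis to one of them. The resulting $v$ is minimal by (P2). In case (b), $v$ lies above no minimal member of $[\alpha_d]$, so it is itself minimal. ∎

A *diagram* is a family $G=(U_d)_{d\in\mathcal D}$ of subsets of $\mathcal D$ such that the relation $e\in U_d$ is acyclic. Its *height function* is defined recursively by $h(d)=\hat h(U_d)$. The heights form an initial segment of $\mathbb N$. We write $\mathcal D_{<n}$ and $\mathcal D_{\le n}$ for the sets of elements of height less than $n$ and at most $n$.

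Let $\Omega_G$ consist of the blank types and the types $x_d=\langle\{d\}\mid U_d\rangle$. It is closed under intersection.

Ranks are finite whenever, for some diagram, each $[\alpha_d]$ contains a type violating exactly $U_d$. Indeed, induction on heights gives $d\notin\mathcal E_{h(d)+1}$. Ranks also remain finite when types are added. These two observations cover all sets of types constructed below.

So $\Omega_G$ is a standard base, and we denote its order by $<_G$. By (P1), the only minimal member of $[\alpha_d]$ is $x_d$. It lies below $\langle\emptyset\mid\{d\}\rangle$, so

$$U_d<_G\{d\}.\tag{4}$$

**Lemma C.2.** For every base there is a diagram $G$ on its DIs such that:

1. $v<w$ iff $V(v)<_GV(w)$;
2. each $U_d$ is the violation set of a member of $\min[X_d]$.

*Proof.* The map $w\mapsto\langle Y(w)\mid V(w)\rangle$ preserves intersections, the empty type and profiles. By (P3), we may replace the base by its image. Adding all blank types gives a standard base $\Omega$. By (P1), no minimal member of $[\alpha_d]$ in $\Omega$ is blank. By (P4), the order $<$ of $\Omega$ therefore restricts to the original order.

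List the types of $\Omega$ so that $v$ precedes $w$ whenever $v<w$. Let $m_d$ be the first type containing $\alpha_d$, and put $U_d=V(m_d)$. Then $m_d$ is minimal in $[\alpha_d]$ and verifies $d$, so it comes from the original base. This proves point 2. If $e\in U_d$, then $\alpha_e\in m_d$ and $m_e\ne m_d$, so $m_e$ precedes $m_d$. Hence $G=(U_d)$ is a diagram.

Let $m^1,\dots,m^k$ be the distinct types $m_d$, in the order of the list. For $0\le j\le k$, let $\Omega_j$ consist of:

- the blank types;
- all intersections of one or more of $m^1,\dots,m^j$;
- the types $x_d$ with $m_d\in\{m^{j+1},\dots,m^k\}$.

If $m_d=m^i$, then $x_d\subseteq m^i$, and no earlier $m^l$ contains $\beta_d$. Also, $x_d\cap x_e$ is blank for $d\ne e$. It follows that $\Omega_j$ and $\Omega_j\cup\Omega_{j-1}$ are standard bases.

By (P4), $\Omega_k$ has the order $<$. Suppose that $\Omega_j$ has this order. The types that $\Omega_{j-1}$ adds to it are the $x_d$ with $m_d=m^j$, and they have the same violation set as $m^j$. By Lemma C.1(a), $\Omega_j\cup\Omega_{j-1}$ has the order $<$.

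In this union, a type that verifies $d$ either belongs to $\Omega$ or equals $x_d$. Its violation set is therefore not below $U_d$. Since $\Omega_{j-1}$ contains $m_d$ or $x_d$, Lemma C.1(b) shows that $\Omega_{j-1}$ has the order $<$ too. We end with $\Omega_0=\Omega_G$, which proves point 1. ∎

**Lemma C.3.** Suppose that, in every diagram $G$, every element $d$ of height $n$ satisfies

$$\mathcal D_{<n}<_G\{d\}\qquad\text{and}\qquad\{d\}\not<_G\mathcal D_{\le n}.\tag{5}$$

Then the closure is RC.

*Proof.* If $\hat h(U)<\hat h(U')$, apply the first part of (5) to a highest element of $U'$. By (3), $U<_GU'$. If $\hat h(U)\ge\hat h(U')$, then either both sets are empty, or we can apply the second part to a highest element of $U$. In both cases $U\not<_GU'$. Thus $U<_GU'$ iff $\hat h(U)<\hat h(U')$.

Now take any base and its diagram from Lemma C.2. The base is ordered by the values $\hat h(V(w))$. By point 2 of that lemma, $h(d)=\hat h(U_d)$ is the least such value on $[X_d]$. Proposition 1 gives $h=\mathsf{rank}$. ∎

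### C.2 The case of *DL-Lite*$_{horn}$

**Lemma C.4.** Suppose the closure is convex on every base. If $w=u_1\cap\dots\cap u_k$ for types $u_i$ of some base, then $u_i\not<w$ for some $i$.

*Proof.* Suppose that $u_i<w$ for all $i$. Take the product of $k$ disjoint copies of the base, and write its types as $k$-tuples. Let $S$ be the closure under intersection of the cyclic shifts of $(u_1,\dots,u_k)$. By (P3) and (P5), each shift lies below $(w,\dots,w)$.

Add a fresh atom $f$ and the types $s\cup\{f\}$ for $s\in S$. This gives a base with the same profiles. By (P3) and convexity for $[f]$, the set $\min S$ has a least member.

The cyclic shift preserves $S$ and, by (P3), the order. It therefore fixes this least member, which must have the form $(t,\dots,t)$. Every member of $S$ contains $(w,\dots,w)$ and is contained in a shift of $(u_1,\dots,u_k)$. Hence $t=w$. But $(w,\dots,w)$ is not minimal in $S$, a contradiction. ∎

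**Proof of Theorem 2.** Point 1 follows from Theorem 1 and the convexity of RC. Every base comes from a role-free ontology. By Theorem 1 and Lemma C.3, it thus suffices for point 2 to derive (5) from convexity on all bases.

Fix a non-empty diagram $G$ with height function $h$ and greatest height $N$. Let $\Omega$ consist of the blank types and the types

$$y_n(V)=\langle\mathcal D_{\le n}\setminus V\mid V\rangle\qquad\text{for }n\le N,\ V\subseteq\mathcal D_{\le n},\ \hat h(V)\ge n.$$

For $n\le n'$ we have $y_n(V)\cap y_{n'}(V')=y_n\big(V\cup(V'\cap\mathcal D_{\le n})\big)$. So $\Omega$ is a standard base. By (P3), its order $<$ is invariant under all permutations of $\mathcal D$ that preserve heights.

For $n\le N$, let $S_n$ be the union of the sets $[\alpha_d]$ with $h(d)\ge n$. By (P1), a minimal member of $S_n$ violates no DI of height at least $n$, and so it verifies one. It is then some $y_{n'}(V)$ with $n\le n'\le\hat h(V)\le n$. Hence

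$$\text{every member of }\min S_n\text{ has the form }y_n(V)\text{ with }\hat h(V)=n.\tag{6}$$

Call these sets $V$ *$n$-minimal*. There is at least one for each $n\le N$.

*Claim.* If $U'_d$ is $h(d)$-minimal for every $d$, then $G'=(U'_d)$ is a diagram with order $<$.

The family is acyclic by (6). Each type $x'_d=\langle\{d\}\mid U'_d\rangle$ is contained in every type of $\Omega$ that verifies $d$. Its intersections with the other types of $\Omega$, and with the other $x'_e$, are blank. Adding all the $x'_d$ to $\Omega$ thus gives a standard base. Its order is $<$ by Lemma C.1(a), using the types $y_{h(d)}(U'_d)$.

In this base, a type that verifies $d$ is $x'_d$ or lies in $S_{h(d)}$, so it is not below $x'_d$. By Lemma C.1(b), $\Omega_{G'}$ has the same order. This proves the claim.

We now show by induction on $n\le N$ that every $V$ with $\hat h(V)=n$ is $n$-minimal, deriving (5) for $<$ along the way. For $n=0$, the only candidate in (6) is $\emptyset$.

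Assume the statement for $n$, and let $h(d)=n$. Then $\mathcal D_{<n}$ is $n$-minimal. Apply the claim to a family with $U'_d=\mathcal D_{<n}$. By (4), $\mathcal D_{<n}<\{d\}$.

Suppose also that $\{d\}<\mathcal D_{\le n}$. By symmetry, $\{e\}<\mathcal D_{\le n}$ for every $e$ of height $n$. The types $y_n(\{e\})$ for these $e$, together with $y_n(\mathcal D_{<n})$, then all lie below their intersection $y_n(\mathcal D_{\le n})$. This contradicts Lemma C.4. So (5) holds for $<$ at height $n$.

By (3), no two sets with $\hat h$-value $n+1$ are related by $<$. If $n<N$, it follows from (6) that all of them are $(n+1)$-minimal. This completes the induction.

Finally, $\hat h(U_d)=h(d)$ for each $d$, so the claim applies to $G$ itself. Hence $<_G$ equals $<$ and satisfies (5). ∎

### C.3 The case of *DL-Lite*$_{core}$

For a diagram $G$ and disjoint $I,J\subseteq\mathcal D$, let $\Omega_G(I,J)$ be defined by the core axioms

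$$\beta_d\sqsubseteq\alpha_d,\qquad \beta_d\sqsubseteq\alpha_e\ \text{ and }\ \beta_d\sqsubseteq\neg\beta_e\ \ (e\in U_d),\qquad \beta_d\sqsubseteq\neg\beta_e\ \ (d\in I,\ e\in J).$$

Its types are the $\langle Y\mid V\rangle$ such that $U_d\subseteq V$ for all $d\in Y$, and $Y$ does not meet both $I$ and $J$. It contains $\Omega_G$ and has the order $<_G$ by Lemma C.1(a).

For $I=J=\emptyset$, this construction turns disjoint unions of diagrams into products of bases. Hence (P5) applies to disjoint unions of diagrams.

**Lemma C.5.** Let $G=(U_d)$ and $G'=(U'_d)$ be diagrams with $U_d\subseteq U'_d$ and $U_d\not<_GU'_d$ for all $d$. Then they have the same order.

*Proof.* We have $\Omega_{G'}\subseteq\Omega_G(\emptyset,\emptyset)$. In the larger base, a type that verifies $d$ violates all of $U_d$. By (3), it is not below $\langle\{d\}\mid U'_d\rangle$. Apply Lemma C.1(b). ∎

**Lemma C.6.** Suppose the closure is convex on all role-free core ontologies. Let $G$ be a diagram with order $<$, and let $U\subseteq\mathcal D$ contain every $U_d$.

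1. If $S\cap S'=U$, $S\not<S'$ and $S'\not<S$, then $S\not<S\cup S'$.
2. If $U\subseteq S_i$ and $U\not<S_i$ for $i=1,\dots,k$, then $U\not<S_1\cup\dots\cup S_k$.

*Proof.* Let $U,I,J$ be pairwise disjoint, with union $Z$. Extend the axioms of $\Omega_G(I,J)$, using a fresh atom $f$, by

$$f\sqsubseteq\alpha_e\ \ (e\in Z),\qquad f\sqsubseteq\neg\alpha_e\ \ (e\notin Z),\qquad f\sqsubseteq\neg\beta_e\ \ (e\in U).$$

The result is a role-free core ontology with the same profiles. Its types containing $f$ are $\langle Y\mid Z\setminus Y\rangle\cup\{f\}$, for $Y\subseteq I$ or $Y\subseteq J$. Among these, smaller types have larger violation sets. By (P3) and convexity, the $<$-minimal members of

$$\mathcal F=\{Z\setminus Y\mid Y\subseteq I\text{ or }Y\subseteq J\}$$

have a greatest member under inclusion.

For point 1, take $I=S\setminus U$ and $J=S'\setminus U$. Every member of $\mathcal F$ contains $S$ or $S'$, so both are minimal by (3). Hence $Z=S\cup S'$ is minimal.

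For point 2, take $I=(S_1\cup\dots\cup S_k)\setminus U$ and $J=\emptyset$. Then $\mathcal F$ consists of all sets between $U$ and $Z$. By (3), each $S_i$ is minimal. Hence $Z$ is minimal. ∎

**Proof of Theorem 3.** By Theorem 1 and Lemma C.3, it suffices to derive (5) from (P6) and convexity on role-free core ontologies. We prove the second part of (5) by induction on $n$, for all diagrams at once.

Assume it for all heights below $n$. Call a diagram *full* if $U_d=\mathcal D_{<h(d)}$ for all $d$. In a diagram with heights at most $n$, the induction hypothesis and (3) give $U_d\not<\mathcal D_{<h(d)}$ for all $d$. By Lemma C.5, the diagram has the same order as the full diagram with the same heights. Consequently:

> $(*)$ The order of a diagram with heights at most $n$ depends only on its height function. By (P3), it is invariant under permutations that preserve heights.

Suppose that $\{d\}<_G\mathcal D_{\le n}$ for some $d$ of height $n$. Deleting the atoms of all higher elements projects $\Omega_G$ onto the base of the restricted diagram. The types of that base are themselves types of $\Omega_G$ that violate no higher DI. By (P6), we may therefore assume that $\mathcal D=\mathcal D_{\le n}$. Put $L=\mathcal D_{<n}$. By $(*)$ and (4), $L<_G\{d\}$.

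Take the disjoint union of three copies of $G$, marked by superscripts. Let $Z$ be its set of elements and $<$ its order. For $S=L^1\cup L^2\cup\{d^3\}$, postulate (P5) gives $S<\{d^1,d^2\}\cup\mathcal D^3$. By (3),

$$S<Z.\tag{7}$$

For $i\in\{1,2,3\}$ and $e\in\mathcal D$ of height $n$, put

$$S_{i,e}=\{e^i\}\cup\bigcup_{j\ne i}L^j.$$

Each $S_{i,e}$ is the image of $S$ under a permutation $\sigma$ that preserves heights. Neither of the two sets is below the other, since otherwise iterating $\sigma$ would produce a cycle in $<$.

Moreover, $S\cap S_{i,e}$ contains some $L^j$. Redefine each $U_c$, for $c\in Z$, as the set of elements of $L^j$ of height less than $h(c)$. This preserves heights and so, by $(*)$, the order. Lemma C.6(1) then gives $S\not<S\cup S_{i,e}$.

The sets $S\cup S_{i,e}$ cover $Z$. Apply Lemma C.6(2), with $U=S$, to the diagram redefined through $L^1$. It gives $S\not<Z$, contradicting (7). This completes the induction.

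By Lemma C.5, every diagram now has the order of the full diagram with the same heights. The first part of (5) follows from (4). ∎

### C.4 Necessity of the postulates

**Proof of Proposition 4.** We give a convex closure for each omitted postulate. Theorem 1 then provides the rewritings. Pairs are compared lexicographically, and the maximum of the empty set is below all values.

- **Without (P1).** Use the empty order.
- **Without (P2).** Use the RC values, but give the value $-1$ to types that contain no antecedent.
- **Without (P3).** Fix a linear order on all possible DIs. Order types by the maximum of $(\mathsf{rank}(d),d)$ over the DIs they violate.
- **Without (P4).** Let $c(d)$ be the number of DIs violated by exactly the same types as $d$. Order types by the maximum of $(\mathsf{rank}(d),c(d))$ over the DIs they violate.
- **Without (P5).** Order types $w$ by $\sum 2^i$, where $i$ ranges over the distinct ranks occurring in $V(w)$.

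The first closure differs from RC, is convex, and satisfies (P2)–(P5) trivially.

The other four properly refine RC. They therefore satisfy (P1), and the situation in (P4) preserves ranks, as in the proof of Proposition 2. Whichever of (P2), (P3) and (P4) are required then follow directly from the definitions.

For the second, third and fourth closures, the value of a type in a product is the maximum of the values of its components, which gives (P5). For the fourth, this uses the fact that $c(d)$ is unchanged in a product whenever some type violates $d$. Indeed, pairing that type with $\emptyset$ separates $d$ from all DIs of the other factor.

For these three closures, the value of $v\cap w$ is at most the larger of the values of $v$ and $w$. This follows from (1), and from the fact that intersection creates no antecedents. So each $\min[X]$ is closed under intersection.

For the last closure, all members of $\min[X]$ have the same set of violated ranks. By (1), the intersection of two of them violates no further rank, so it is minimal too. Hence all five closures are convex. ∎
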